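# Stealing Decision Trees with Logarithmically Many Queries per Leaf

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction API that serves a decision tree often reveals, through its confidence scores, which leaf an input reaches. Tramèr, Zhang, Juels, Reiter and Ristenpart used this leak to extract trees exactly. For a tree with $m$ leaves over $d$ continuous features of $N$ values each, their path-finding attack makes $O(m^2d\log N)$ queries.

We show that $O(m\log(mdN))$ queries to the same oracle suffice, by a deterministic polynomial-time attack. If categorical features of arity $k$ are also present, a randomized version that never errs makes $O(m(k+\log(mdN)))$ queries in expectation. We prove that both bounds are optimal up to a constant factor whenever $m$ is polynomial in the number of available splits and at most about the square root of the size of the input space.

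## 1 Introduction

The owner of a model that is sold by the query is protected only as long as copying the model is expensive. For decision trees, Tramèr et al. [1] showed that the cost is polynomial once distinct leaves give distinct responses. Their attack visits the leaves one at a time and searches along every feature at each of them. With $p$ continuous features of $N$ values and $q$ categorical features of arity $k$, they prove a bound of

$$O\big(m\,(qk+p\,m\log N)\big)$$

queries [1, Appendix C].

One factor of $m$ is easy to save: pick an input outside all known leaves, and search only for the boundaries of its own leaf. This *side-by-side search* still pays for every feature at every leaf. The recent bounds of Black, Mazumdar, Saha and So [2], which hold on arbitrary point sets, are also at least linear in the number $d=p+q$ of features. The obstacle is that a single leaf can be constrained in every feature, so the leaves can have $\Theta(md)$ constraints in total although the tree has fewer than $m$ splits.

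In this paper we show that an adversary can avoid paying repeatedly for shared constraints, even though it never observes an internal node. Table 1 gives a summary.

| | Continuous features | Mixed features | Boolean features |
|---|---|---|---|
| Path-finding [1] | $O(m^2d\log N)$ | $O(mqk+m^2p\log N)$ | $O(md)$ |
| Black et al. [2], on the full grid | $O(md^2\log N)$ or $2^{O(m)}d\log N$ | – | $O(md^2)$ |
| Side-by-side search | $O(md\log N)$ | $O(mqk+mp\log N)$ | $O(md)$ |
| **New upper bound** | $O(m\log(mdN))$ | $O(m(k+\log(mdN)))$ | $m(\log d+4)$ |
| **Lower bound** | $\Omega(m\log(dN))$ | $\Omega(m(k+\log(dN)))$ | $\Omega(m\log d)$ |

**Table 1: Queries for exact extraction.** Bounds for randomized attacks are in expectation. The lower bounds hold in the range given in Theorem 2.

Our contributions are:

- *A predictor for leaves.* Whatever the order in which leaves are found, it describes each one from its predecessors in $O(k+\log(mdN))$ bits on average.
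- *A way to turn bits into queries.* For continuous features, we choose an input so that the leaf containing it, whichever that is, can be learned with about two queries per bit.
- *A denoising step for categorical features*, which makes the cost of the arity additive.
- *A lower bound* showing that the resulting attack is optimal over a wide range of parameters.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and take logarithms in base 2. As in [1], a continuous feature with range $[0,b]$ is examined at a fixed precision $\epsilon$, so it has $N\approx b/\epsilon$ ordered values. An input is a pair $(x,y)$ in

$$\mathcal X=[N]^p\times[k]^q .$$

We set $N=1$ if $p=0$ and $k=1$ if $q=0$; otherwise these numbers are at least 2. A feature with fewer values is padded with copies of its last value.

**Decision trees.** An internal node divides the remaining values of one feature into at least two nonempty parts. For a continuous feature the parts are two intervals. For a categorical feature they are arbitrary. After unreachable branches and redundant tests are removed, this covers all three kinds of split in [1]. The target tree $T$ has $m\ge2$ leaves, and hence at most $2m-2$ edges.

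The inputs that reach a node form a product set, whose factors we call the node's *sides*. For a leaf $\ell$, let $B_\ell$ be the string of its $p$ continuous sides, which we identify with a box in $[N]^p$. Let $C_\ell$ be the string of its $q$ categorical sides.

**Items.** We identify a string $C$ of $q$ subsets of $[k]$ with its set of *items* $\{(i,v):v\in C_i\}$. Set operations on such strings refer to items. We write $\langle C\rangle=\prod_i C_i$, so the *region* of $\ell$ is $B_\ell\times\langle C_\ell\rangle$. The items of a vector $y$ are the pairs $(i,y_i)$.

## 3 Exact Extraction Attacks

**Threat model.** The adversary knows $\mathcal X$ and has the leaf-identity oracle $\mathcal O$ of [1]. On any input in $\mathcal X$, the oracle returns an identifier of the leaf reached. As in the analysis in [1], distinct leaves have distinct identifiers. The adversary does not know $m$ and makes no incomplete queries. It *extracts* $T$ if it outputs every identifier together with its region.

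**Theorem 1.** *There is an attack that always extracts $T$, runs in time polynomial in $m,d,k$ and $\log N$, and makes*

$$O\big(m\,(k+\log(mdN))\big)$$

*queries in expectation. If all features are continuous, it is deterministic and makes $O(m\log(mdN))$ queries.*

Let $\sigma=p(N-1)+q(2^{k-1}-1)$ be the number of binary splits of $\mathcal X$.

**Theorem 2.** *Let $2\le m\le N^{\lfloor p/2\rfloor}k^{\lfloor q/2\rfloor}$. If an attack makes at most $t$ queries and extracts each tree of at most $m$ leaves with probability at least $1/2$, then*

$$t\ge\lfloor m/2\rfloor\log(\sigma/2)-1 .$$

*If moreover $\sigma\ge8$ and $m\le\sigma^{O(1)}$, the optimal expected cost of error-free extraction is $\Theta(m(k+\log(dN)))$.*

For Boolean features, a simpler attack is optimal even when $m$ is superpolynomial in $d$.

**Proposition 3.** *Trees over $d$ Boolean features can be extracted without error, in polynomial time, with at most $m(\log d+4)$ queries in expectation.*

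We describe the main attack next. All proofs are in the appendices.

## 4 Extraction with Predicted Leaves

### 4.1 Predicting the Next Leaf

In a depth-first tour of $T$, consecutive nodes differ in one side. A new leaf therefore tends to share each of its sides with one of the two known leaves nearest to it on the tour. The adversary does not know the tour, so it averages over all pairs of known leaves.

We use one predictor for each kind of feature. It works on strings of length $D$ over an alphabet $\Sigma$. For continuous features, $D=p$ and $\Sigma$ consists of the nonempty intervals of $[N]$. For categorical features, $D=q$ and $\Sigma$ consists of all subsets of $[k]$. If $D=0$, the corresponding steps of the attack are skipped.

The predictor keeps a list of strings, which initially holds only the string of the root. A *component* is a triple $\gamma=(u,u',\theta)$, where $u,u'$ are on the list and $\theta\in[0,1]$ is a fraction with denominator at most $D$. It defines a distribution $P_\gamma$ on $\Sigma^D$ with independent symbols:

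- With probability $1/(D+1)$, symbol $i$ is uniform in $\Sigma$.
- Otherwise, it is $u_i$ with probability $\theta$ and $u'_i$ with probability $1-\theta$.

Let $\Gamma$ be the set of components and $P$ the average of the $P_\gamma$. The *code length* of a string $w$ is

$$\lambda(w)=\log|\Gamma|+\min_{\gamma}\log\frac1{P_\gamma(w)},\qquad\text{so that}\qquad 2^{-\lambda(w)}\le P(w).$$

Categorical sides will be listed before they are fully known, so we must allow for errors. A string $w$ is an *inner string* of $\ell$ if each $w_i$ is contained in side $i$ of $\ell$. Its *deficit* is the number of values it omits, summed over the $D$ sides.

**Lemma 4.** *Suppose that one inner string per leaf is appended to the list, in any order, and that these strings have total deficit $\Delta$. Then each leaf $\ell$ has an inner string $w_\ell$, its* template, *with the following properties.*

1. *The template is determined by $T$, $\ell$, and the sequence of leaves and strings appended before $\ell$.*
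2. *If $\Delta=0$, the template is the true string of $\ell$.*
3. *Let $\lambda_\ell$ be the code length of $w_\ell$ just before $\ell$ is appended, and let $\delta_\ell$ be its deficit. Then*
$$\sum_\ell(\lambda_\ell+\delta_\ell)\le46\Delta+O\big(m\log(mD|\Sigma|)\big).$$

### 4.2 Continuous Features

A good prediction does not by itself make a leaf cheap, since confirming each predicted boundary may take a query. We deal with this by choosing where to look.

Let $W\subseteq[N]^p$ be a nonempty set that contains the boxes of all undiscovered leaves, and let $P$ be the current distribution on boxes. The `ANCHOR` procedure picks a point $x\in W$ one coordinate at a time, without queries.

Given $x_1,\dots,x_{i-1}$, let $J_i$ be the smallest interval that contains the $i$-th coordinate of every point of $W$ with this prefix. For an interval $I$ and an endpoint $v$ of $J_i$, put

$$\phi_i(I,v)=\begin{cases}1&\text{if } I=J_i,\\ 2&\text{if } v\in I\subsetneq J_i,\\ 0&\text{otherwise.}\end{cases}$$

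`ANCHOR` takes $x_i$ to be an endpoint of $J_i$ that minimizes

$$\Phi_i=\sum_B P(B)\prod_{j\le i}\phi_j(B_j,x_j).$$

For example, let $N=100$ and suppose that the only known leaf is $\{x_1\le40\}$, with $W$ its complement. Then $J_1=[41,100]$. A new leaf with this first side needs no separate query to confirm the threshold 40. Only the sides with $B_i\ne J_i$ need confirming, and the factor 2 steers $x$ away from likely boxes that have many such sides.

Once a query $(x,y)$ has returned a new leaf $\ell$, the `BOX_SEARCH` procedure finds $B_\ell$ in stages. A stage starting at feature $i_0$, initially 1, considers the following walk from $x$. Move coordinate $i_0$ in unit steps to the opposite end of $J_{i_0}$, then do the same for coordinate $i_0+1$, and so on up to $p$. A binary search, biased according to $P$ as described in Appendix B, finds the first step that leaves $B_\ell$. If this step moves coordinate $i<p$, the next stage starts from $x$ with $i_0=i+1$. Otherwise the procedure ends.

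**Lemma 5.** *Let $x$ be the output of `ANCHOR`. If $(x,y)$ reaches a leaf $\ell$ with $B_\ell\subseteq W$, then `BOX_SEARCH` finds $B_\ell$ with at most $2\log(1/P(B_\ell))+2$ queries.*

### 4.3 Categorical Features

A categorical side may exclude many values, and we cannot afford to confirm each exclusion. We instead find most of $C_\ell$ and leave the remaining items to later queries.

The `DENOISE` procedure receives $35k$ uniform samples from $\langle C_\ell\rangle$ and an input $(x,y)$ in the region of $\ell$. Let $S$ be the set of items in the samples. The procedure computes a string

$$\hat G\in\arg\min_G\ \big(\lambda(G)+|G\,\triangle\,S|\big).$$

It then removes the wrong items of $\hat G$. For each value $v$, it lists the items of $\hat G$ of the form $(i,v)$. One query tests whether a prefix of this list lies in $C_\ell$: set $y_i=v$ for all items of the prefix, and check that the answer is still $\ell$. A biased binary search finds the first wrong item, and the search then resumes after that item. The output is $H=S\cup(\hat G\cap C_\ell)$.

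**Lemma 6.** *Fix the predictor's list and a string $w\subseteq C_\ell$, and let $A=\lambda(w)+|C_\ell\setminus w|$. If the samples are independent and uniform, then `DENOISE` makes at most $4A+2k$ queries in expectation, and $\mathbb E\,|C_\ell\setminus H|\le A/48$.*

Errors in the list make later predictions worse, which causes further errors. Lemmas 4 and 6 show that this feedback is a contraction, because $46<48$.

### 4.4 The Extraction Algorithm

A leaf is *closed* once `DENOISE` has been run on it. For each closed leaf we keep a string $H_\ell\subseteq C_\ell$. The *uncovered set* is

$$U=\mathcal X\setminus\bigcup_{\ell\text{ closed}}B_\ell\times\langle H_\ell\rangle .$$

**Algorithm 1: Extraction with predicted leaves.**

```
 1  while U is not empty:
 2      W ← {x : (x,y) ∈ U for some y};   x ← ANCHOR(W)
 3      y ← a uniform element of {y : (x,y) ∈ U}
 4      ℓ ← O(x,y)
 5      if line 4 has not returned ℓ before:
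 6          B_ℓ ← BOX_SEARCH;  append B_ℓ to the continuous list
 7      if ℓ is closed:
 8          add the items of y to H_ℓ
 9      else:
10          store y as a sample of ℓ
11          if ℓ has 35k samples:
12              H_ℓ ← DENOISE;  append a copy to the categorical list
13  return the regions B_ℓ × ⟨H_ℓ⟩
```

Line 8 does not alter the listed copy. If $q=0$, there is nothing to sample, and we close each leaf on its first visit.

## 5 Discussion

**Remaining gap.** When $m$ is superpolynomial in $\sigma$, Theorems 1 and 2 differ by an additive $O(m\log m)$. Proposition 3 removes this term for Boolean features. We do not know whether it can always be removed.

**Scope.** Our results are worst-case guarantees, and we have not run the attack against a deployed service. The constants for categorical features are large and have not been optimized. Unique identifiers are essential: with two class labels only, a tree of $d+1$ leaves can hide a single point of $\{0,1\}^d$.

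## 6 Related Work

The closest work is that of Tramèr et al. [1], whose model we adopt, and of Black et al. [2]. The latter restrict queries to a given set of $n$ points. They show that the algorithm of Cohn, Atlas and Ladner [3] learns a partition into $m$ boxes with $O(md\log(1+n/(md)))$ expected queries. They also give bounds of $2^{O(m)}(d+\log n)$ for trees and $O(m^2(d+\log n))$ for decision lists. Table 1 takes $n=N^d$. On worst-case point sets they prove that $\Omega(md)$ queries are needed, so our logarithmic dependence on $d$ relies on access to the whole input space. Proposition 3 is a sharper analysis, on the Boolean cube, of their version of the algorithm of [3].

Other attacks on trees use different information, such as counterfactual explanations [4], injected faults [5] or side channels [6]. With class labels alone, the exact learners of [7, 8] have query bounds exponential in the depth.

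Several of our tools are borrowed. Biased binary search is due to Gilbert and Moore [9], and our staged use of it is a form of group testing with a correlated prior [10]. Membership queries cannot match code lengths for general priors [11], which is why `ANCHOR` is needed. That procedure applies the method of conditional expectations [12] to an inequality in the spirit of the satisfiability coding lemma [13]. Replacing a tree by its depth-first tour is familiar in online prediction [14], and our components resemble the copying model of Li and Stephens [15]. The first half of the proof of Lemma 6 follows the usual analysis of minimum-complexity estimators [16].

## 7 Conclusion

When an API identifies leaves, the number of queries needed to copy a decision tree is, over a wide range of parameters, proportional to the number of bits needed to write the tree down. Depth offers no additional protection, and further features raise the cost only logarithmically.

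## A Analysis of the Predictor

We prove Lemma 4.

**The tour.** Fix a depth-first tour of $T$ that starts and ends at the root and crosses each edge twice. Number its positions $0,\dots,M$, where $M\le4m$. Each leaf occupies exactly one position. Each step changes the side of one feature only. Cutting the tour at the steps that change feature $i$ divides the positions into intervals, the *$i$-runs*, on each of which side $i$ is constant.

Mark position $0$, then position $M$, and then the position of each leaf as it is appended. For a marked position $u$, let $h_u$ be its listed string and $e_u$ the deficit of that string. Positions $0$ and $M$ carry the root's string and have deficit 0.

A position $s$ that is about to be marked has two *neighbors*, the nearest marked positions on either side. Call the one marked later $r$ (recent) and the other $o$ (old). Put

$$a=|s-r|,\qquad b=|s-o|,\qquad g=a+b .$$

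We will use the following observation.

> (∗) Fix a marked position $u$ and a direction. Let $s_1,s_2,\dots$ be the positions in that direction that have $u$ as a neighbor when they are marked, in order of marking. For $j\ge2$, the recent neighbor of $s_j$ is $s_{j-1}$, and its old neighbor is $u$.

Indeed, $s_{j-1}$ remains the marked position next to $u$ until a position between them is marked, and that position is $s_j$.

**The template.** Let $\theta=a/(g+e_o)$, which lies in $(0,1)$. We classify each feature $i$ by the neighbors that lie in the $i$-run of $s$, and define the template $w$ accordingly.

| Type | Neighbors in the run | $w_i$ |
|---|---|---|
| fresh | neither | the true side |
| old | $o$ only | $h_{o,i}$ |
| recent | $r$ only | $h_{r,i}$ |
| shared | both | $h_{r,i}$ if $\theta\le1/2$, and $h_{o,i}$ otherwise |

Sides are constant on runs, so $w$ is an inner string. Properties 1 and 2 are immediate.

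An old feature changes at some step between $s$ and $r$, so there are at most $a$ old features. Likewise there are at most $b$ recent features. If $h_o$ and $h_r$ differ on a shared feature, one of them has a deficit there. So they differ on at most $e_o+e_r$ shared features.

**The cost of one leaf.** Let $f$ be the number of fresh features. Among the other features on which $h_o$ and $h_r$ differ, suppose $w$ copies $\alpha$ from $h_o$ and $\beta$ from $h_r$. Consider the component $(h_o,h_r,\alpha/(\alpha+\beta))$, with any fraction if $\alpha+\beta=0$. This fraction maximizes $z^\alpha(1-z)^\beta$ over $[0,1]$, so replacing it by $\theta$ can only lower that product. Since $(1-\frac1{D+1})^D\ge\frac14$, we obtain

$$\lambda_\ell\le\log|\Gamma|+2+f\log\big((D+1)|\Sigma|\big)+\alpha\log\frac1\theta+\beta\log\frac1{1-\theta}.$$

Define

$$F=a\log\frac ga+b\log\frac gb,\qquad \tau=a\log\Big(1+\frac{e_o}g\Big).$$

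The inequality $z/(1+z)\le\log(1+z)$, at $z=e_o/g$, gives $\theta e_o\le\tau$. We now bound the last two terms in the estimate for $\lambda_\ell$ by type.

- Old features contribute at most $a\log(1/\theta)=a\log(g/a)+\tau$.
- Recent features contribute at most $b\log(g/b)$, because $1-\theta\ge b/g$.
- A shared feature on which the neighbors differ contributes $-\log\max(\theta,1-\theta)\le\min(1,2\theta)$. Together these contribute at most $e_r+2\theta e_o\le e_r+2\tau$.

Next consider the deficit of $w$. The features copied from $h_r$ contribute at most $e_r$. Shared features are copied from $h_o$ only if $\theta>1/2$, and then they contribute at most $e_o\le2\theta e_o\le2\tau$. Write $\delta^{\rm old}$ for the contribution of the old features. Altogether,

$$\lambda_\ell+\delta_\ell\le\log|\Gamma|+2+f\log\big((D+1)|\Sigma|\big)+F+5\tau+2e_r+\delta^{\rm old}. \tag{1}$$

**Summing over leaves.** Before any append the list has at most $m$ strings, so $|\Gamma|\le m^2(D+1)^2$. We bound the remaining terms of (1) in turn.

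(i) $\sum f\le M$. If feature $i$ is fresh, the $i$-run of $s$ contains no marked position. It therefore does not contain $0$, and it begins with a step that changes feature $i$. Afterwards the run contains a marked position, so that step is charged only once.

(ii) $\sum F\le M\log M$. Consider the sum of $z\log z$ over the distances $z$ between consecutive marked positions. It starts at $M\log M$, stays nonnegative, and drops by exactly $F$ when $s$ is marked.

(iii) $\sum e_r\le2\Delta$. By (∗), a position is the recent neighbor at most once in each direction.

(iv) $\sum\delta^{\rm old}\le2\Delta$. Fix $u$, a direction, and a feature $i$. If $s_j$ in (∗) lies in the $i$-run of $u$, then $i$ is shared for $s_{j+1},s_{j+2},\dots$. So $h_{u,i}$ is copied as an old feature at most once in each direction.

(v) $\sum\tau\le\sum F+8\Delta$. If $e_o\le b$, then $1+e_o/g\le1+b/a=g/a$, and so $\tau\le F$.

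For the remaining leaves, fix $u$ and a direction, and consider those $s_j$ for which $o=u$ and $b<e_u$. The first has $\tau\le ae_u/(g\ln2)\le2e_u$. By (∗), each later one has $g$ equal to the value of $b$ for its predecessor. The intervals $(b,g]$ of these later ones are thus disjoint subsets of $(0,e_u]$. Each has $\tau\le\int_b^g\log(1+e_u/z)\,dz$, so their total is at most

$$\int_0^{e_u}\log(1+e_u/z)\,dz=2e_u .$$

This gives $4e_u$ for each position and direction, and $8\Delta$ overall.

Substituting (i)–(v) into (1) yields

$$\sum_\ell(\lambda_\ell+\delta_\ell)\le m\big(2\log(m(D+1))+2\big)+M\log\big((D+1)|\Sigma|\big)+6M\log M+46\Delta .$$

As $M\le4m$, this proves property 3. ∎

## B Analysis of the Search Procedures

**Biased search.** Both procedures use the following form of the Gilbert–Moore bound [9].

**Lemma 7.** *Let $Q$ be a distribution on a finite set, and let $\omega$ be an unknown element with $Q(\omega)>0$. Suppose each stage of a procedure must determine an integer $j(\omega)$ by comparisons "is $j(\omega)\ge t$?", where the function $j$ may depend on earlier outcomes. The comparisons can be chosen so that an execution with $n$ stages uses at most $\log(1/Q(\omega))+2n$ of them.*

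*Proof.* In a given stage, let $\pi$ be the law of $j$ under $Q$, conditioned on the earlier outcomes. For $t$ in its support, put $\mu_t=\sum_{t'<t}\pi_{t'}+\pi_t/2$. These numbers increase with $t$, so one comparison tells on which side of any given number $\mu_{j(\omega)}$ lies. Bisect $[0,1)$ until only one $\mu_t$ remains.

Each $\mu_t$ is more than $\pi_t/2$ away from all the others, so the stage takes at most $\lceil\log(1/\pi_{j(\omega)})\rceil+1$ comparisons. The product of the numbers $\pi_{j(\omega)}$ over the stages is the $Q$-probability of the whole sequence of outcomes, which is at least $Q(\omega)$. ∎

**Proof of Lemma 5.** Both endpoints of $J_i$ are attained by points of $W$ with the current prefix. Hence `ANCHOR` is well defined and returns a point of $W$.

For every interval $I$, the average of $\phi_i(I,v)$ over the endpoints $v$ of $J_i$ is at most 1, since a proper subinterval cannot contain both ends. Therefore $\Phi_p\le\dots\le\Phi_0=1$.

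Replacing $x_i$ by any element of $B_{\ell,i}$ gives a point of $B_\ell\subseteq W$ with the same first $i-1$ coordinates. So $x_i\in B_{\ell,i}\subseteq J_i$ for all $i$. Let $c$ be the number of features with $B_{\ell,i}\ne J_i$, and define the distribution

$$Q(B)=\frac{P(B)}{\Phi_p}\prod_i\phi_i(B_i,x_i).$$

Then $1\ge Q(B_\ell)\ge2^cP(B_\ell)$. In particular, $c\le\log(1/P(B_\ell))$.

Every box $B$ in the support of $Q$ contains $x$. The walk of a stage only moves coordinates away from $x$, so its points in $B$ form an initial segment. Let $j(B)$ be the length of that segment. A comparison on $j(B_\ell)$ takes one query: ask whether $\mathcal O(z,y)=\ell$ for the relevant point $z$ of the walk.

If the walk never leaves $B_\ell$, then $B_{\ell,i}=J_i$ for all $i\ge i_0$. Suppose it leaves while moving coordinate $i$. Then $B_{\ell,i'}=J_{i'}$ for $i_0\le i'<i$, and $B_{\ell,i}\ne J_i$ is the interval between $x_i$ and the last value inside. The stages therefore determine $B_\ell$, and there are at most $c+1$ of them. By Lemma 7 with the prior $Q$, the number of queries is at most

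$$\log\frac1{P(B_\ell)}-c+2(c+1)\le2\log\frac1{P(B_\ell)}+2 .\qquad∎$$

**Proof of Lemma 6.** Write $C=C_\ell$, and note that $S\subseteq C$. For a string $G$, let

$$\psi(G)=|C\triangle S|-|G\triangle S|+|G\setminus C|+48\,|C\setminus(G\cup S)| .$$

An item of $C\setminus G$ contributes $-1$ to $\psi(G)$ if it is in $S$, and $49$ if it is not. Every other item contributes 0. Hence

$$2^{\psi(G)}\le\prod_{z\in C\setminus G}\Big(\tfrac12+2^{49}\,\mathbf 1[z\notin S]\Big).$$

The samples miss a given set of items $K\subseteq C$ with probability

$$\prod_i\big(1-|K_i|/|C_i|\big)^{35k}\le\exp(-35|K|)\le2^{-50|K|}.$$

Expanding the product gives $\mathbb E\,2^{\psi(G)}\le(\frac12+\frac12)^{|C\setminus G|}=1$. So $Z=\sum_G2^{\psi(G)-\lambda(G)}$ has $\mathbb EZ\le\sum_GP(G)=1$, and Jensen's inequality gives $\mathbb E\log Z\le0$.

By the choice of $\hat G$,

$$\lambda(\hat G)+|\hat G\triangle S|\le\lambda(w)+|w\triangle S|\le A+|C\triangle S| .$$

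Let $V=\hat G\setminus C$ be the set of wrong items. Since $C\setminus H=C\setminus(\hat G\cup S)$, we have

$$\log Z\ge\psi(\hat G)-\lambda(\hat G)\ge|V|+48\,|C\setminus H|-A .$$

Taking expectations gives $\mathbb E|C\setminus H|\le A/48$ and $\mathbb E|V|\le A$.

It remains to count the queries that find $V$. We use the following prior $Q$: draw $G$ from $P$, and output a uniform subset of $\hat G\setminus G$. Since $V\subseteq\hat G\setminus w$ and $|\hat G\setminus w|\le|V|+|C\setminus w|$,

$$Q(V)\ge P(w)\,2^{-|\hat G\setminus w|}\ge2^{-A-|V|}.$$

A stage determines the number of correct items at the front of the current list, with one query per comparison. It ends at a wrong item or exhausts one of the $k$ lists, so there are at most $|V|+k$ stages. By Lemma 7, at most $A+3|V|+2k$ queries are made. The expectation of this quantity is at most $4A+2k$. ∎

## C Analysis of the Extraction Algorithm

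We prove Theorem 1 and then Proposition 3.

**Correctness.** We maintain the invariant that every computed $B_\ell$ is exact and every $H_\ell$ is contained in $C_\ell$. It implies that the whole region of a leaf that is not closed lies in $U$. A new leaf thus has $B_\ell\subseteq W$, and line 6 is exact by Lemma 5. Lines 8 and 12 add only items that are known to be in $C_\ell$. So the invariant is preserved.

Let $\Delta\le mqk$ be the total deficit of the strings appended on line 12. At most $35km$ rounds store a sample. In any other round, $\ell$ is closed, $x\in B_\ell$ and $(x,y)\in U$. Then $y\notin\langle H_\ell\rangle$, so line 8 adds a missing item. The loop therefore ends after at most

$$35km+\Delta \tag{2}$$

rounds. At that point the sets $B_\ell\times\langle H_\ell\rangle$ cover $\mathcal X$. Each lies in the region of its own leaf, and the regions are nonempty and disjoint. So every leaf has been found, with its exact region.

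**Complexity for continuous features.** The continuous list holds exact strings over an alphabet of size at most $N^2$. By Lemma 4 with total deficit zero, and by Lemma 5, all calls to `BOX_SEARCH` together make at most

$$\sum_\ell(2\lambda_\ell+2)=O(m\log(mdN)) \tag{3}$$

queries. If $q=0$, there are exactly $m$ rounds and no random choices. This proves the query bound in that case.

**Independence of the samples.** Let the *view* be the record of the execution with the stored samples of unclosed leaves hidden. For queries inside the two search procedures, the view records only whether the answer was $\ell$, which is all that the algorithm uses. We claim that, given the view, the hidden samples are independent, and those of $\ell$ are uniform in $\langle C_\ell\rangle$.

We argue by induction on the rounds. The view determines both lists, the set $U$ and the point $x$. Thus $y$ is drawn independently of the hidden samples. Suppose line 4 returns an unclosed leaf $\ell$. Since $\{x\}\times\langle C_\ell\rangle\subseteq U$, the vector $y$ is uniform in $\langle C_\ell\rangle$ given this answer. The outcomes in `BOX_SEARCH` are the same for every $y\in\langle C_\ell\rangle$, so they reveal nothing more. Finally, the decision to close a leaf depends only on its number of samples, and closing it reveals nothing about the samples of other leaves. This proves the claim.

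**Complexity for categorical features.** Apply Lemma 4 to the categorical list, for which $|\Sigma|=2^k$, and put $A_\ell=\lambda_\ell+\delta_\ell$. In every execution,

$$\sum_\ell A_\ell\le46\Delta+\Lambda,\qquad\text{where }\Lambda=O\big(m(k+\log(md))\big).$$

Condition on the view just before `DENOISE` is called for $\ell$. This fixes the list and, by property 1 of Lemma 4, the template $w_\ell$. The samples of $\ell$ are still independent and uniform, so Lemma 6 applies with $w=w_\ell$. Summing over the leaves,

$$48\,\mathbb E\Delta\le\mathbb E\sum_\ell A_\ell\le46\,\mathbb E\Delta+\Lambda .$$

Since $\Delta$ is bounded, it follows that $\mathbb E\Delta\le\Lambda/2$ and $\mathbb E\sum_\ell A_\ell\le24\Lambda$. The calls to `DENOISE` thus make at most $96\Lambda+2km$ queries in expectation. Adding (2) and (3) gives the bound $O(m(k+\log(mdN)))$.

**Running time.** We count drawing a uniform integer from a given range as an elementary operation. The complement of $U$ is a disjoint union of at most $m$ product sets, so we can count the points of $U$ in any product set by subtraction. These counts let us test whether $U$ is empty, find the endpoints of $J_i$ by binary search, and sample $y$ one coordinate at a time.

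A predictor has polynomially many components. Within a component the features are independent, and each is a mixture of two point masses and the uniform distribution. The weights $\phi_i$ and the events used in Lemma 7 factor over the features, and each factor is easy to evaluate:

- For a uniform interval, we count intervals whose endpoints lie in given ranges.
- In `DENOISE`, each item of $\hat G\setminus G$ enters the random set independently with probability $1/2$. When side $i$ of $G$ is uniform, each item of $\hat G$ on that feature therefore enters independently with probability $1/4$.

All these numbers are rationals of polynomial length. The comparison for each bisection step of Lemma 7 is found by binary search on cumulative probabilities.

Finally, $\hat G$ is found by minimizing separately for each component $(u,u',\theta)$ and each feature $i$. It suffices to try $u_i$, $u'_i$ and $S_i$. Any other set has the least possible probability, and so is no better than $S_i$. This completes the proof of Theorem 1. ∎

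**Boolean trees.** For each identifier seen so far, keep the smallest subcube that contains its queried points. Query a uniform point outside these subcubes, and repeat until none is left. The subcubes lie in distinct leaves, so correctness and efficient sampling follow as above. Each query creates a subcube or raises the dimension of one, so there are at most $m(d+1)$ rounds.

Equivalently, draw an infinite sequence of independent uniform inputs and query those that are not yet covered. The draws that land in a given leaf are independent and uniform in it. After $t\ge1$ of them, a free coordinate of the leaf has shown only one value with probability $2^{1-t}$. Once every free coordinate has shown both values, the leaf is never queried again. Its expected number of queries is therefore at most

$$1+\sum_{t\ge1}\min(1,d\,2^{1-t})\le\log d+4 .$$

This proves Proposition 3. ∎

## D The Lower Bound

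We prove Theorem 2. Let $n=\lfloor m/2\rfloor$. Set aside $\lfloor p/2\rfloor$ continuous and $\lfloor q/2\rfloor$ categorical features. They take at least $n$ joint values, so repeated binary splitting gives a tree on these features with exactly $n$ leaves. Fix this tree.

The other features offer $K\ge\sigma/2$ distinct binary splits. Split each leaf $j$ by one of them, and name its children $(j,0)$ and $(j,1)$. The $K^n$ choices give distinct partitions of $\mathcal X$, each with at most $m$ leaves.

Within this family, any query has at most two possible answers. A deterministic attack with $t$ queries thus has at most $2^t$ outputs, and it succeeds on a uniform member of the family with probability at most $2^t/K^n$. By averaging, the same holds for a randomized attack. Success probability $1/2$ requires $t\ge n\log K-1$.

For the second statement, stop an error-free attack after twice its worst-case expected number of queries. By Markov's inequality, it still succeeds with probability at least $1/2$. For $\sigma\ge8$, its expected cost is therefore $\Omega(m\log\sigma)$. Since

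$$\max(d,\ N/2,\ 2^{k-2})\le\sigma\le dN2^k,$$

we have $\log\sigma=\Theta(k+\log(dN))$. When $m\le\sigma^{O(1)}$, Theorem 1 gives the matching bound $O(m\log\sigma)$. ∎

## E A Note on Proper Extraction

Like path-finding, Algorithm 1 returns the regions of the leaves. An equivalent tree with exactly $m$ leaves can be assembled from them in polynomial time, without further queries.

Any set of two or more leaves admits a binary split that cuts none of them and has a leaf on each side, because their deepest common ancestor in $T$ supplies one. To find such a split on a continuous feature, try the endpoints of the leaves' sides. On a categorical feature, link two leaves when their sides intersect, and separate one connected component from the rest. Recursing on the two sides gives the tree.
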